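# A Sharp Worst-Case Limit on Representing Generalized Invariance under Maximum Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized invariance can be imposed on a kernel machine through a semi-norm $R$. Ma et al. (2020) proposed absorbing $R$ into the features, so that a linear model trained on them needs no further invariance penalty. We determine how well any features can do this when the kernel is bounded by one and $R$ is the largest violation of a family of $\ell_1$-normalized linear relations among function values. Suppose every function $f$ in the kernel space must be reproduced, up to uniform error $KR(f)$, by a linear model of no larger norm. In the worst case over kernels and relations, the smallest violation that can be guaranteed for all unit-norm linear models is then $(\pi/4+o(1))/\ln K$ as $K\to\infty$. Three-point mixup relations under a high-dimensional Gaussian kernel already force the order $1/\ln K$. On some instances, semi-inner-product representers cannot get below a constant with any single regularization weight. Their average over weights comes within a factor $4/\pi+o(1)$ of the worst-case optimum.

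## 1. Introduction

Prior knowledge about a predictor often takes the form of relations among its values. Two views of an image should receive the same score, and the score at a mixture of two inputs should be the mixture of their scores (Zhang et al., 2018; Verma et al., 2019). Such relations can be penalized in each training run. It is more economical to build them once into a representation that later tasks share.

For quadratic penalties, kernel warping does this by changing the inner product of a reproducing kernel Hilbert space (RKHS) (Ma et al., 2019). Li et al. (2020) relate warping to proximal mapping, and Johnson et al. (2023) find minimax optimal features for a mean-square penalty on pairs of views. Ma et al. (2020) go beyond quadratic penalties, with the maximum violation as a leading motivation. They add a semi-norm to the RKHS norm and use the kernel representers of the resulting semi-inner-product (s.i.p.) space as features. Their bounds control the finite-dimensional approximation of this construction. They leave open how invariant a linear model on these features is, and how invariant it could be on other features.

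Our goal is to answer both questions for linear relations among function values. A parameter $K$ limits how much a representation may distort a function, relative to that function's own violation. The *defect* of the representation is the largest violation of a unit-norm linear model on it. For quadratic penalties, warping has defect at most $1/(4K)$.

Our main result is that under maximum violation the optimal worst-case defect is $(\pi/4+o(1))/\ln K$ (Section 3). Guaranteeing a defect $\rho$ on all instances therefore requires $K$ exponential in $1/\rho$, whatever the feature dimension or computational budget.

Secondly, we show that neither linear warping nor an s.i.p. representer with a tuned weight has vanishing worst-case defect. Averaging the representers over weights gives the optimal order and needs only convex programs (Section 4).

Finally, we realize the logarithmic barrier with mixup relations and a Gaussian kernel (Section 5). We also find the optimal worst-case exponent when the maximum is replaced by an $L_p$ mean (Section 6).

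Three ideas from analysis inform the proofs.

- Almost linear maps between $d$-dimensional Euclidean spaces lie within a factor $O(\log d)$ of linear ones, and the logarithm is needed (Enflo et al., 1975; Kalton and Peck, 1979; see Cuesta, 2019). Our mixup example uses a finite version of this accumulation of errors.
- Averaging optimal decompositions over scales underlies the commutator estimates of Jawerth et al. (1986). Section 4 adapts that device.
- The scalar extremal problem in Section 3 is of the kind studied by Méla (1982); see Pisier (2016, Remark 1.16). We claim no novelty for the scalar problem. Our contribution there is to transfer it to arbitrary systems of relations, and to construct instances on which no representation does asymptotically better.

## 2. Preliminaries

Let $\mathcal H$ be a real RKHS on $\mathcal X$ with kernel $k$, and write $k_x=k(\cdot,x)$. A *relation* is a finitely supported real vector $c=(c_x)_{x\in\mathcal X}$. For a scalar- or vector-valued map $g$ on $\mathcal X$, put $c(g)=\sum_xc_xg(x)$. An *instance* is a kernel together with a nonempty family $\mathcal C$ of relations.

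**Assumption 1.** Throughout, $k(x,x)\le1$ for all $x$, and $\sum_x|c_x|\le1$ for all $c\in\mathcal C$.

This covers normalized finite differences and interpolation constraints. It does not cover exact derivatives or one-sided penalties. Except in Section 6, the regularizer is
$$R(f)=\sup_{c\in\mathcal C}|c(f)|.$$
Let $z_c=\sum_xc_xk_x$, and let $S$ be the closed convex hull of $\{\pm z_c\}$. Then $S$ lies in the unit ball, and $R(f)=\max_{s\in S}\langle f,s\rangle$ on $\mathcal H$. So $R$ is a semi-norm of the kind considered by Ma et al. (2020).

### 2.1 Faithfulness and defect

A *representation* is any map $\phi$ from $\mathcal X$ to a real Hilbert space $E$.

**Definition 1 (Faithfulness).** $\phi$ is *$K$-faithful* if for every $f\in\mathcal H$ there is $w\in E$ with
$$\|w\|\le\|f\|_{\mathcal H},\qquad \sup_x|f(x)-\langle w,\phi(x)\rangle|\le K\,R(f).$$

**Definition 2 (Defect).** The *defect* of $\phi$ is
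$$\rho(\phi)=\sup_{\|w\|\le1}R(\langle w,\phi(\cdot)\rangle)=\sup_{c\in\mathcal C}\|c(\phi)\|.$$

Faithfulness keeps nearly invariant targets available. A small defect lets the ordinary penalty on $\|w\|$ stand in for $R$. We study
$$\rho^*(K)=\sup_{\text{instances}}\ \inf_{\phi\ K\text{-faithful}}\rho(\phi).$$
Taking $w=f$ shows that a map into $\mathcal H$ is $K$-faithful whenever
$$\phi(x)\in k_x+KS\quad\text{for all }x.\tag{1}$$

### 2.2 Semi-inner-product representers

Give the regularizer a weight $\lambda\ge0$, and set $\|f\|_{\mathcal B}^2=\|f\|_{\mathcal H}^2+\lambda^2R(f)^2$. Ma et al. (2020) represent $x$ by $G^\circ(x)G^\circ$, where $G^\circ$ maximizes $g(x)$ over $\|g\|_{\mathcal B}\le1$. This formula needs no differentiability, and they also apply it to maxima. We work with the exact representer, which corresponds to their lossless embedding.

Optimizing over direction and length separately shows that this vector maximizes $2g(x)-\|g\|_{\mathcal B}^2$. It therefore equals
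$$G_x^\lambda=\arg\min_{g\in\mathcal H}\ \|k_x-g\|^2+\lambda^2R(g)^2.\tag{2}$$

**Proposition 1.** Let $r_\lambda(x)=\lambda R(G_x^\lambda)$. The map $\lambda\mapsto G_x^\lambda$ is continuous, and

a) $\|G_x^\lambda\|\le1$, $r_\lambda(x)\le\frac12$, and $k_x-G_x^\lambda\in\lambda r_\lambda(x)S$;

b) $\int_0^\infty r_\lambda(x)^2\,\frac{d\lambda}{\lambda}\le\frac12$ and $\sum_{j\ge1}r_{2^j}(x)^2\le\frac43$.

In particular, $G^\lambda$ is $(\lambda/2)$-faithful, so $K$ plays the role of a regularization weight. All proofs are in the Appendix.

## 3. The Optimal Defect

**Theorem 1.** For every $K>1$, every instance has a $K$-faithful representation with
$$\rho(\phi)\le\frac{\pi}{4\ln K}.$$
Conversely, for every sufficiently large $K$ there is a finite instance on which every $K$-faithful representation satisfies
$$\rho(\phi)\ge\frac{\pi}{4\ln K}\Big(1-O\big((\ln K)^{-1/9}\big)\Big).$$
Hence $\rho^*(K)\ln K\to\pi/4$.

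For the upper bound, a minimax argument replaces the maximum over relations by a weighted mean. The relations then form an operator $D$, and we filter the map $x\mapsto k_x$ by a power series in $D^*D$. The defect is governed by the size of an associated series on $[-1,1]$. Faithfulness is governed by its size on the complex unit disc. The function $\operatorname{artanh}$ maps that disc onto the strip $|\operatorname{Im}z|<\pi/4$, which is the source of the constant.

For the lower bound, the relations describe a discretized Schrödinger evolution on a hypercube, and they require the final state to vanish. A suitable scalar solution starts with a peak of height almost 1. After time $T$, its height is at most about $e^{-\pi T/4}$, so it nearly satisfies all relations. A faithful representation must carry such a peak at every vertex. The evolution preserves its mean square norm, so the defect must be at least about $1/T$.

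**Remark 1.** The upper bound is an existence result and does not ensure $\|\phi(x)\|\le1$. The lower bound uses relations on many points. At the cost of constant factors, Section 4 gives explicit normalized features and Section 5 needs only three points per relation.

## 4. Convex Representation Learning by Averaging over Weights

### 4.1 Analysis of a single weight

A representer with one weight can break relations that every function in $\mathcal H$ satisfies exactly. Tuning and rescaling do not always repair this.

**Theorem 2.** Let $K\ge2$.

a) There is an instance with a linear kernel in dimension $O(\log K)$, and at most three points per relation, on which every $K$-faithful map $\gamma G^\lambda$ with $\gamma,\lambda\ge0$ has defect at least $1/43$.

b) There is an instance on which every $K$-faithful map $x\mapsto Wk_x$ with $W$ linear has defect at least $1/2$.

### 4.2 Analysis of the average

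The errors made at widely separated weights are almost orthogonal, and Proposition 1b bounds their total energy. This suggests the representation
$$\bar G_x=\frac1{\ln K}\int_a^{aK}G_x^\lambda\,\frac{d\lambda}{\lambda},\qquad a=2\ln K.\tag{3}$$

**Theorem 3.** For every instance and every $K\ge2$, the map $\bar G$ is $K$-faithful, takes values in the unit ball, and satisfies
$$\rho(\bar G)\le\frac1{\ln K}\sqrt{1+\frac1{2\ln K}}.$$
With $J=\lfloor\log_2K\rfloor$, the finite average $\frac1J\sum_{j=1}^JG^{2^j}$ is also $K$-faithful and takes values in the unit ball. Its defect is at most $3/J$.

Thus $\bar G$ is within a factor $4/\pi+o(1)$ of the worst-case optimum. The finite average attains the optimal order by solving (2) $J$ times per input, and it does not increase the feature dimension.

## 5. Application 1: Mixup

A *mixup relation* is a functional of the form
$$\tfrac12\big[f(\theta x+(1-\theta)x')-\theta f(x)-(1-\theta)f(x')\big],\qquad\theta\in[0,1].$$
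This is the label-free form of the constraint (Verma et al., 2019). It differs from the joint input-label derivative penalty of Ma et al. (2020), about which the next theorem makes no claim.

**Theorem 4.** For every $K\ge2$ there are $O(K^2\log K)$ mixup relations, in dimension at most $2K^2+1$, such that for the kernel $e^{-\|x-x'\|^2/2}$ every $K$-faithful representation satisfies
$$\rho(\phi)\ge\frac1{350\ln K}.$$

Together with Theorem 3, this shows that the optimal defect for Gaussian mixup is $\Theta(1/\ln K)$, in the worst case over dimensions and lists of relations.

## 6. Application 2: $L_p$ Means of Violations

Let $\mu$ be a probability distribution on a finite family $\mathcal C$, and set $R_p(f)=\|c(f)\|_{L_p(\mu)}$. Define $\rho_p^*(K)$ by using $R_p$ in Definition 1 and in the first expression of Definition 2. The worst case is now also taken over $\mu$.

**Theorem 5.** There is an absolute constant $c_0>0$ such that for all $K\ge2$,
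$$\begin{aligned}
c_0K^{-p/2}&\le\rho_p^*(K)\le(4K)^{-p/2},&&1\le p\le2,\\
c_0K^{-2/p}(\ln K)^{-1-1/p}&\le\rho_p^*(K)\le(4K)^{-2/p},&&2<p<\infty.
\end{aligned}$$
The upper bounds are achieved by the representers of quadratic warping, that is, by (2) with $R_2$ in place of $R$.

The optimal exponent is therefore $\min\{p/2,2/p\}$. For finite $p$, no nonquadratic construction improves on the worst-case exponent of warping. For the maximum, Theorems 2b and 3 show that nonlinearity is essential.

## 7. Conclusions and Future Work

Under Assumption 1, the worst-case limit on absorbing a maximum-violation penalty into Hilbert features is $(\pi/4+o(1))/\ln K$. The s.i.p. representers reach this order once they are averaged over weights. The defect concerns all linear models of a given norm, so our lower bounds do not rule out a particular trained model being more invariant.

We have not determined the sharp constant for three-point relations, or the logarithmic factor for $2<p<\infty$. For features confined to the unit ball, Theorems 1 and 3 place the asymptotic constant between $\pi/4$ and $1$.

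# Appendix

## A. Proof of Theorem 1

### A.1 Upper bound

Let $\tau=\frac4\pi\ln K$. If $\tau\le1$, the map $x\mapsto k_x$ already has defect at most $1/\tau$. So assume $\tau>1$.

**Lemma 1.** There is a real series $P(s)=\sum_{j\ge0}a_js^{2j+1}$ with $a_0=1$, $\sum_j|a_j|\le K$, and $|P|\le1/\tau$ on $[-1,1]$.

*Proof.* Put $T=\tau+1$, $r=\tau/T$, and
$$P(s)=\tau^{-1}\sin\big(T\operatorname{artanh}(rs)\big).$$
Then $P'(0)=1$, and $|P|\le1/\tau$ on $[-1,1]$.

On the open unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. So $\sin(T\operatorname{artanh}z)=\sum_jb_jz^{2j+1}$ is bounded there by $\cosh(\pi T/4)$. Parseval's identity gives the same bound on $(\sum_jb_j^2)^{1/2}$. By Cauchy–Schwarz and $1-r^4\ge1-r=1/T$,
$$\sum_j|a_j|\le\frac{\cosh(\pi T/4)}{\tau}\cdot\frac r{\sqrt{1-r^4}}\le\frac{\cosh(\pi T/4)}{\sqrt T}.$$
Since $T>2$, this is at most $\frac{(1+e^{-\pi})e^{\pi/4}}{2\sqrt2}K<K$. ∎

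**Step 1: reduction to a weighted mean.** The set $\mathcal P=\prod_x(k_x+KS)$ is convex, and compact in the product of the weak topologies. Its elements are $K$-faithful by (1). Each function $\phi\mapsto\|c(\phi)\|^2$ is convex and lower semicontinuous on $\mathcal P$. By compactness, it suffices to meet the constraints $\|c(\phi)\|\le1/\tau$ for an arbitrary finite set $\mathcal C_0\subseteq\mathcal C$.

We use the minimax theorem of Sion (1958). On a product of compact convex sets, minimum and maximum can be exchanged if the function is convex and lower semicontinuous in the minimizing variable, and concave and upper semicontinuous in the other. It therefore suffices to find, for each distribution $\mu$ on $\mathcal C_0$, some $\phi\in\mathcal P$ with
$$\sum_c\mu_c\|c(\phi)\|^2\le\tau^{-2}.\tag{4}$$

**Step 2: the relation operator.** Discard the relations with $\mu_c=0$. Let $\nu_x=\sum_c\mu_c|c_x|$. This measure has finite support $\mathcal X_0$ and mass at most 1. Define $D:L_2(\nu)\to L_2(\mu)$, with adjoint $D^*$, by
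$$(Dg)(c)=c(g),\qquad(D^*v)(x)=\frac1{\nu_x}\sum_c\mu_cc_xv(c).$$
Since $c(g)^2\le\sum_x|c_x|g(x)^2$, we have $\|D\|\le1$. Both matrices have absolute row sums at most 1. Acting on $\mathcal H$-valued maps, both therefore send $S$-valued maps to $S$-valued maps.

**Step 3: filtering.** Write $\kappa(x)=k_x$. Set $\phi=\kappa$ outside $\mathcal X_0$, and on $\mathcal X_0$ set
$$\phi=\sum_{j\ge0}a_j(D^*D)^j\kappa.$$
We have $(D\kappa)(c)=z_c\in S$, so $(D^*D)^j\kappa$ is $S$-valued for every $j\ge1$. Lemma 1 then gives $\phi\in\mathcal P$.

By the singular value decomposition, $\sum_ja_jD(D^*D)^j$ has norm at most $\max_{[0,1]}|P|\le1/\tau$. Applying this coordinatewise gives the same bound on $\mathcal H$-valued maps. Since $\sum_x\nu_x\|k_x\|^2\le1$, inequality (4) follows. ∎

### A.2 Lower bound

Fix an integer $h\ge3$, and put
$$m=h^8,\qquad T=mh,\qquad\epsilon=e^{m-\pi T/4},\qquad n=\lceil2/\epsilon\rceil.$$
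In this subsection $i$ is the imaginary unit.

**Step 1: the relations.** Let $\mathcal X=\{0,\dots,m\}\times\{0,1\}^n\times\{1,i\}$. For a real function $f$ on $\mathcal X$, write $f_t(x)=f(t,x,1)+if(t,x,i)$. Let $A$ be the self-adjoint operator that averages a function on the cube over the $n$ neighbors of a vertex. The relations are the real and imaginary parts of
$$\frac1{h+2}\Big[\big(I-\tfrac{ih}2A\big)f_{t+1}-\big(I+\tfrac{ih}2A\big)f_t\Big](x)\quad(0\le t<m),\qquad\text{and}\qquad f_m(x),\tag{5}$$
for all vertices $x$. Each has coefficients of $\ell_1$ norm 1.

**Step 2: the kernel.** Let $s$ be a random variable on $(-1,1)$ with density $(1-s^2)^m/Z$. Then
$$Z\ge\int_{-1}^1(1-|s|)^m\,ds=\frac2{m+1},\qquad\mathbb Es^4=\frac3{(2m+3)(2m+5)}\le m^{-2}.$$
Define
$$u(s)=\frac{1+ihs/2}{1-ihs/2},\qquad\chi_s(x)=\bigotimes_{l=1}^n\Big(\sqrt{\tfrac{1+s}2},\ (-1)^{x_l}\sqrt{\tfrac{1-s}2}\Big).$$
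Then $|u(s)|=1$ and $\chi_s(x)^\top\chi_s(y)=s^{\operatorname{dist}(x,y)}$, where dist is the Hamming distance.

Regard square-integrable random vectors in $\mathbb C^{2^n}$ as a real Hilbert space, with inner product $\operatorname{Re}\mathbb E[v^\top\overline{v'}]$. Let $k$ be the Gram kernel of the unit vectors
$$\psi(t,x,b)=\bar b\,u(s)^t\chi_s(x).$$

**Step 3: nearly invariant functions.** Put $g(s)=e^{iT\operatorname{artanh}s}u(s)^{-m}$, which has modulus 1. Fix a vertex $y$ and $b\in\{1,i\}$. Let $f$ be the inner product of $\psi(\cdot)$ with the unit vector $\overline{b\,g(s)}\,\chi_s(y)$. Then $\|f\|_{\mathcal H}\le1$, and
$$f_t(x)=b\,\mathbb E\big[g(s)u(s)^ts^j\big],\qquad j=\operatorname{dist}(x,y).$$
We claim that
$$R(f)\le\epsilon,\qquad f(0,y,b)\ge1-1/h.\tag{6}$$

*Evolution relations.* Applying $A$ to $x\mapsto s^{\operatorname{dist}(x,y)}$ gives
$$s\cdot s^j+\frac jn\,s^{j-1}(1-s^2),$$
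where the second term is zero for $j=0$. The first term contributes nothing to (5), because $(1-ihs/2)u(s)=1+ihs/2$. The second term has modulus at most $2/n$, because $j|s|^{j-1}\le1/(1-|s|)$. The violation is thus at most $\frac h{h+2}\cdot\frac2n\le\epsilon$.

*Final relations.* We have
$$|f_m(x)|=\frac1Z\left|\int_{-1}^1s^je^{iT\operatorname{artanh}s}(1-s^2)^m\,ds\right|.$$
In the upper half-disc, $0\le\operatorname{Im}\operatorname{artanh}s\le\pi/4$. So the integrand is holomorphic there and extends continuously to the boundary, with value zero at $\pm1$. On the open arc, $\operatorname{Im}\operatorname{artanh}s=\pi/4$. Moving the contour to the arc gives
$$|f_m(x)|\le\frac\pi2(m+1)2^me^{-\pi T/4}\le\epsilon.$$

*Initial value.* The phase of $g$ is $T\operatorname{artanh}s-2m\arctan(hs/2)$, and its linear terms cancel. For $|s|\le\frac12$, its absolute value is at most $T|s|^3(\frac12+\frac{h^2}{12})\le Th^2|s|^3$. For $|s|>\frac12$, we have $|g(s)-1|\le2\le Th^2|s|^3$. Hence
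$$\mathbb E|g(s)-1|\le Th^2(\mathbb Es^4)^{3/4}\le h^{11}m^{-3/2}=1/h.$$
Since $f(0,y,b)=\operatorname{Re}\mathbb Eg(s)$, this proves (6).

**Step 4: conservation of norm.** Suppose $K\epsilon\le1/h$, and let $\phi$ be $K$-faithful with defect $\rho$. By (6) and Definition 1,
$$\|\phi(0,y,b)\|\ge1-2/h\quad\text{for all }y,b.$$
In the complexification of $E$, set
$$\Phi_t(x)=\phi(t,x,1)+i\phi(t,x,i),\qquad\|\Phi\|_*^2=2^{-n-1}\sum_x\|\Phi(x)\|^2.$$
Then $\|\Phi_0\|_*\ge1-2/h$. The relations (5) give $\|\Phi_m\|_*\le\rho$ and
$$\big\|(I-\tfrac{ih}2A)\Phi_{t+1}-(I+\tfrac{ih}2A)\Phi_t\big\|_*\le(h+2)\rho.$$
As $A$ is self-adjoint, $(I+\frac{ih}2A)^{-1}$ is a contraction, and its product with $I-\frac{ih}2A$ is unitary. Therefore $\|\Phi_t\|_*\le\|\Phi_{t+1}\|_*+(h+2)\rho$. Summing over $t$ gives
$$\rho\ge\frac{1-2/h}{h^9+2h^8+1}.\tag{7}$$

The condition $K\epsilon\le1/h$ reads $\ln K\le\frac\pi4h^9-h^8-\ln h$. For large $K$, the least $h$ satisfying it has $\frac\pi4h^9=(1+O(1/h))\ln K$. Substituting in (7) completes the proof. ∎

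## B. Analysis of the Representers

**Proof of Proposition 1.** Fix $x$ and drop it from the notation.

a) The optimality condition for (2) is $k_x-G^\lambda=\lambda^2R(G^\lambda)s$, for some $s\in S$ with $\langle G^\lambda,s\rangle=R(G^\lambda)$. This gives the inclusion. It also gives
$$0\le r_\lambda^2=\langle G^\lambda,k_x-G^\lambda\rangle\le\|G^\lambda\|-\|G^\lambda\|^2\le\tfrac14,$$
which yields the other two claims.

b) Let $V(\lambda)\in[0,1]$ be the optimal value of (2), and let $\alpha<\beta$. Testing each minimizer in the other problem gives
$$(\beta^2-\alpha^2)R(G^\beta)^2\le V(\beta)-V(\alpha)\le(\beta^2-\alpha^2)R(G^\alpha)^2.\tag{8}$$
By strong convexity, each inequality has slack at least $\|G^\alpha-G^\beta\|^2$. So $2\|G^\alpha-G^\beta\|^2\le\beta^2-\alpha^2$, which proves continuity.

Now (8) gives $V'(\lambda)=2r_\lambda^2/\lambda$, and the integral bound follows. It also gives $\frac34r_{2^j}^2\le V(2^j)-V(2^{j-1})$, and the sum telescopes. ∎

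**Proof of Theorem 2.** a) Let $J=\lceil\log_2(2K)\rceil$. Take the linear kernel on the unit ball of a space with orthonormal basis $a_0,b_0,\dots,a_J,b_J$. For each $j$, include

- the relations $\frac12[f(2^{-j}v)-f(-2^{-j}v)]$ for $v\in\{a_j,b_j\}$;
- the mixup relation with $\theta=\frac12$ and endpoints $(a_j\pm b_j)/\sqrt2$.

Linear functions satisfy the mixup relations exactly. Hence
$$R(g)=\max_j2^{-j}\max\{|\langle g,a_j\rangle|,|\langle g,b_j\rangle|\}.$$
Put $t_j=\lambda^24^{-j}$. For the points below, symmetry and uniqueness make $G^\lambda_x$ a multiple of $x$. A scalar minimization in (2) then gives
$$G_x^\lambda=\frac{x}{1+t_j}\quad(x\in\mathbb Ra_j),\qquad G_x^\lambda=\frac{2x}{2+t_j}\quad\Big(x=\frac{a_j\pm b_j}{\sqrt2}\Big).$$
The defect $\rho$ of $\gamma G^\lambda$ therefore satisfies
$$\rho\ge\frac\gamma{1+t_0},\qquad\rho\ge\frac\gamma{2\sqrt2}\cdot\frac{t_j}{(1+t_j)(2+t_j)}\quad\text{for all }j.$$
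Since $KR(a_J)\le\frac12$, faithfulness at the point $a_J$ forces $\gamma\ge(1+t_J)/2$. There are three cases.

- If $t_0\le1$, the first bound is at least $1/4$.
- If $t_J\ge1$, the second bound at $j=J$ is at least $1/(12\sqrt2)$.
- Otherwise some $t_j$ lies in $[1,4]$, and the second bound is at least $\frac1{4\sqrt2}\cdot\frac2{15}>\frac1{43}$.

b) Let $d\ge4K^2$ be a power of two, and take the linear kernel on the unit ball of $\mathbb R^d$. Let $v_1,\dots,v_d$ be a Hadamard orthonormal basis, with entries $\pm d^{-1/2}$. Use the relations $\frac12[f(v_j)-f(-v_j)]$.

Each coordinate vector $e_j$ has $R(e_j)=d^{-1/2}$, so faithfulness forces $\|We_j\|\ge\frac12$. Then
$$d\rho^2\ge\sum_j\|Wv_j\|^2=\sum_j\|We_j\|^2\ge d/4.\qquad∎$$

**Proof of Theorem 3.** By Proposition 1a, both averages lie in the unit ball. Also $k_x-G_x^\lambda\in\frac\lambda2S$, so
$$k_x-\bar G_x\in\frac{aK-a}{2\ln K}\,S\subseteq KS.$$
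The finite average satisfies (1) because each of its terms does. So both maps are $K$-faithful.

Fix a relation $c$. Put $y_\lambda=c(G^\lambda)$ and $q_\lambda=\sum_x|c_x|r_\lambda(x)$. Then $q_\lambda\le\frac12$. By Cauchy–Schwarz, $q_\lambda$ obeys both bounds of Proposition 1b. Moreover,
$$y_\lambda=z_c-\sum_xc_x(k_x-G_x^\lambda)\in(1+\lambda q_\lambda)S,\qquad R(y_\lambda)\le\frac{q_\lambda}\lambda.$$
Since $R$ is the support function of $S$, for $0<\alpha\le\beta$ we obtain
$$\langle y_\alpha,y_\beta\rangle\le(1+\alpha q_\alpha)\frac{q_\beta}\beta\le\frac1{2\beta}+\frac\alpha\beta\cdot\frac{q_\alpha^2+q_\beta^2}2.\tag{9}$$
The function $\alpha/\beta$ has integral 1 against $d\beta/\beta$ over $\beta>\alpha$, and against $d\alpha/\alpha$ over $\alpha<\beta$. Hence
$$\Big\|\int_a^{aK}y_\lambda\frac{d\lambda}\lambda\Big\|^2=2\iint_{a<\alpha<\beta<aK}\langle y_\alpha,y_\beta\rangle\frac{d\alpha}\alpha\frac{d\beta}\beta\le\frac1a+2\int_0^\infty q_\lambda^2\frac{d\lambda}\lambda\le\frac1a+1.$$
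Dividing by $(\ln K)^2$ proves the bound for $\bar G$.

For the finite average, summing (9) gives
$$\Big\|\sum_{j=1}^Jy_{2^j}\Big\|^2\le\sum_{j\ge1}(2j-1)2^{-j-1}+3\sum_{j\ge1}q_{2^j}^2\le\frac32+4<9.\qquad∎$$

## C. Proof of Theorem 4

Let $d=2^n$ be the least power of two with $d\ge K^2$, so $4\le d<2K^2$. Write inputs as $(x,\zeta)\in\mathbb R^d\times\mathbb R$, and index the coordinates of $x$ by $\{0,1\}^n$.

**Step 1: the relations.** Let $U_\ell$ be the orthogonal matrix that applies $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to bit $\ell$. Put $V_0=I$ and $V_\ell=U_\ell V_{\ell-1}$. All entries of $V_n$ are $\pm d^{-1/2}$.

Let $v_{\ell,j}$ be row $j$ of $V_\ell$. Give it the tag $\zeta_{\ell,j}=(-1)^{j_{\ell+1}}$ if $\ell<n$, and the tag 1 if $\ell=n$. For $\ell\ge1$, a row $v$ of $V_\ell$ equals $(a+b)/\sqrt2$. Here $a$ is a row of $V_{\ell-1}$ with tag 1, and $b$ is, up to sign, a row of $V_{\ell-1}$ with tag $-1$.

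For each such $v$, with tag $\zeta$, and with $\theta=1/\sqrt2$, include the mixup relations for
$$(\theta v,0)=\tfrac12(a,1)+\tfrac12(b,-1),\qquad(\theta v,0)=\theta(v,\zeta)+(1-\theta)\Big(0,\frac{-\theta\zeta}{1-\theta}\Big).\tag{10}$$
For each row $v$ of $V_n$, with $\Lambda=4\sqrt d$, include the mixup relation for
$$(v,1)=\Lambda^{-1}(\Lambda v,1)+(1-\Lambda^{-1})(0,1).\tag{11}$$
Include also the mirror images of all these relations under $(x,\zeta)\mapsto(-x,\zeta)$. There are at most $(4n+2)d$ relations.

**Step 2: nearly invariant functions.** With $\alpha=e^{1/4}$ and $\beta=e-\alpha$, let
$$f_i(x,\zeta)=x_i(\alpha+\beta\zeta^2)e^{-(\|x\|^2+\zeta^2)/2}.$$
The functions $y^\gamma e^{-\|y\|^2/2}/\sqrt{\gamma!}$, over multi-indices $\gamma$, are an orthonormal basis of the Gaussian RKHS (Steinwart et al., 2006). So $\|f_i\|_{\mathcal H}^2=\alpha^2+2\beta^2<9$.

Every point in (10) has $x=0$, or $(\|x\|^2,\zeta^2)=(1,1)$, or $(\|x\|^2,\zeta^2)=(\frac12,0)$. In each case $f_i=x_i$, so those relations hold exactly.

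In (11), $f_i(\Lambda v,1)=\Lambda e^{(1-\Lambda^2)/2}v_i$ lies between 0 and $v_i$. Since $f_i$ is odd in $x$, the mirror images have the same absolute violations. Hence $R(f_i)\le1/(2\sqrt d)\le1/(2K)$.

**Step 3: accumulation of errors.** Let $\phi$ be $K$-faithful with defect $\rho$. There are vectors $w_i$ with $\|w_i\|\le3$ and $|\langle w_i,\phi\rangle-f_i|\le\frac12$ everywhere.

Replace $\phi$ by its odd part $\frac12[\phi(x,\zeta)-\phi(-x,\zeta)]$. These approximations still hold, the defect is still at most $\rho$, and now $\phi(0,\zeta)=0$.

Equip $E^d$ with the inner product averaged over its $d$ entries. Set
$$\Phi_\ell=\big(\phi(v_{\ell,j},\zeta_{\ell,j})\big)_j,\qquad\Psi=\big(\phi(\Lambda v_{n,j},1)\big)_j,\qquad W=(w_i)_i.$$
Eliminating $\phi(\theta v,0)$ between the two relations in (10) gives $\|\Phi_\ell-U_\ell\Phi_{\ell-1}\|\le4\sqrt2\rho\le6\rho$. Relation (11) gives $\|\Phi_n-\Psi/\Lambda\|\le2\rho$. Since each $U_\ell$ is orthogonal,
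$$\|\Phi_0-V_n^\top\Psi/\Lambda\|\le(6n+2)\rho.$$

We have $\|W\|\le3$ and $\langle W,\Phi_0\rangle\ge\frac12$. Also $|\langle w_i,\Psi_j\rangle|\le d^{-1/2}+\frac12\le1$, so $|\langle W,V_n^\top\Psi\rangle|\le\sqrt d=\Lambda/4$. Together these give $\frac14\le3(6n+2)\rho$.

Finally, $n\le2\log_2K+1$ and $K\ge2$ imply $72n+24\le240\log_2K\le350\ln K$. ∎

## D. Proof of Theorem 5

**Upper bounds.** Let $Q=\mathbb E_\mu[z_c\otimes z_c]$ and $W=(I+\lambda^2Q)^{-1}$. The solution of (2) for $R_2$ is $Wk_x$. On these features, a weight vector $w$ defines the function $Ww$.

For $\|w\|\le1$ we have $\max_c|c(Ww)|\le1$ and $R_2(Ww)^2=\langle w,WQWw\rangle\le(2\lambda)^{-2}$. By Hölder's inequality,
$$R_q(Ww)\le(2\lambda)^{-2/\max\{q,2\}},\qquad1\le q\le\infty.\tag{12}$$
Let $p'$ be the exponent conjugate to $p$. Since $I-W=\lambda^2QW$,
$$|f(x)-\langle f,Wk_x\rangle|=\lambda^2\big|\mathbb E_\mu[c(f)\,c(Wk_x)]\big|\le\lambda^2R_p(f)R_{p'}(Wk_x).$$
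By (12), the right side is at most $\frac14(2\lambda)^{2/p}R_p(f)$ for $p\le2$, and at most $\frac\lambda2R_p(f)$ for $p\ge2$. Choose $2\lambda=(4K)^{p/2}$ and $2\lambda=4K$, respectively. The map is then $K$-faithful, and (12) with $q=p$ gives the stated defects.

**Lower bound for $p\le2$.** Let $d=\lceil(2K)^p\rceil$. Take the identity kernel on $\{1,\dots,d\}$, with the relations $f\mapsto f(j)$ weighted uniformly. The indicator of a point has norm 1 and $R_p=d^{-1/p}\le1/(2K)$. So faithfulness forces $\|\phi(j)\|\ge\frac12$ for all $j$.

Let $w$ be a standard Gaussian vector in the span of the $\phi(j)$. Then $\mathbb E\|w\|\le\sqrt d$, while
$$\mathbb ER_p(\langle w,\phi\rangle)\ge\mathbb ER_1(\langle w,\phi\rangle)\ge(2\pi)^{-1/2}.$$
The defect is therefore at least $(2\pi d)^{-1/2}\ge c_0K^{-p/2}$.

**Lower bound for $p>2$.** Weight the $M=O(K^2\log K)$ relations of Theorem 4 uniformly. Then $M^{-1/p}R\le R_p\le R$ on all functions. By the right inequality, a map that is $K$-faithful for $R_p$ is $K$-faithful for $R$. By the left inequality and Theorem 4, its $R_p$-defect is at least
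$$\frac{M^{-1/p}}{350\ln K}\ge c_0K^{-2/p}(\ln K)^{-1-1/p}.\qquad∎$$
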